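# A Short Proof for Top-$k$ Arm Selection in the Adaptive Round Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive round model, a learner pulls the arms of a bandit in batches and wants both few pulls and few batches. Jin, Shi, Xiao and Chen proved that $\epsilon$-top-$k$ arms can be found with $O(\frac{n}{\epsilon^2}\log\frac{k}{\delta})$ pulls in $2\log^*_{k/\delta}(n)$ expected rounds. We give a half-page proof of this theorem. It analyzes a knockout tournament with one application of Hoeffding's inequality, one union bound and geometric series. The conclusion is stronger: the round bound is halved, and both complexity bounds hold on every run. The same tournament handles a given round limit, and it yields a self-contained proof of their theorem on exact top-$k$ identification.

## 1 Introduction

Pure exploration in a multi-armed bandit is the task of finding the best few of many alternatives from noisy samples. In clinical testing, advertising and crowdsourcing, many samples can be requested together, but the answers take time to arrive. The number of samples (query complexity) then measures the expense of an experiment, and the number of batches (round complexity) measures its duration.

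The main theorem of Jin et al. [1] says that optimal query complexity for approximate top-$k$ selection needs only an iterated logarithm of rounds, even when nothing is known about the means. This paper gives a much shorter proof. Sample sizes and elimination counts are fixed in advance, so probability enters only in the proof of correctness.

### 1.1 Problem Formulation

We are given a set $S$ of $n$ arms and an integer $1\le k\le n$. A pull of arm $a$ returns a sample from an unknown distribution on $[0,1]$ with mean $\theta_a$, independently of all other pulls. In a *round*, the learner requests any finite collection of pulls and then sees their results.

For the analysis only, we number the arms so that $\theta_1\ge\dots\ge\theta_n$, and we use this numbering to break ties when speaking of the best arms of a set. Let $\mu_i(T)$ be the $i$-th largest mean in a set $T$. As in the lemmas of [1], we take $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$.

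In *PAC subset selection*, the learner must return, with probability at least $1-\delta$, an *$\epsilon$-top-$k$ set*. This is a set $V$ of $k$ arms with
$$\mu_i(V)>\mu_i(S)-\epsilon\qquad\text{for all } i\le k .$$

In *exact identification*, $k<n$ and $\theta_k>\theta_{k+1}$, and the learner must return $\{1,\dots,k\}$. The gaps are $\Delta_i=\theta_i-\theta_{k+1}$ for $i\le k$, and $\Delta_i=\theta_k-\theta_i$ for $i>k$.

We write $\log_b^*(y)$ for the number of applications of $\log_b$ needed to bring $y$ down to at most $1$. Equivalently, it is the least $r\ge0$ with $x_r\ge y$, where
$$x_0=1,\qquad x_r=b^{\,x_{r-1}}. \tag{1}$$
It is nondecreasing in $y$ and nonincreasing in $b$. We also set $\mathrm{ilog}_b^{(0)}(n)=n$ and $\mathrm{ilog}_b^{(r)}(n)=\max\{1,\log_b \mathrm{ilog}_b^{(r-1)}(n)\}$.

### 1.2 State of the Art

The only earlier proof we know of the theorem for general $k$ is the original one [1]. Its algorithm draws random arms from among the empirical leaders and tests them again to remove selection bias. It then eliminates arms against a threshold computed from the second test. The number of survivors is random, and bounding it takes a three-way partition of the arms, Markov's inequality and a binomial tail estimate. Further calculations control the expected rounds and pulls. In total, the proof has four lemmas and 29 numbered displays.

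Tournaments have been used for two neighboring problems, and our algorithm builds on both.

For $k=1$, Assadi and Wang [2] introduced a streaming tournament with tower-sized groups, inspired by the aggressive elimination of Agarwal et al. [3]. Maiti, Patil and Khan [4] identified and repaired a flaw in its PAC version. They obtained optimal query complexity in $\log_2^*(n)$ rounds, and theirs is the closest earlier argument. Its cost analysis charges each level to the two preceding group sizes. It also needs a separate promotion step for incomplete groups.

For general $k$, Ren, Liu and Shroff [5] select from noisy pairwise comparisons by keeping $k$ items out of each group of $2k$. This takes about $\log_2(n/k)$ stages, each of which runs an adaptive quickselect.

We take growing groups from [2, 4], the rule of keeping $k$ per group from [5], and geometrically decreasing tolerances from [6]. Our contribution is the schedule and the resulting proof. Groups have size $k$ times the *cube* of the tower (1). The cube leaves so much slack that each round is paid for by the preceding one alone, and incomplete groups need no special step. The proof therefore has fewer parts than that of [4] even for $k=1$.

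| | Algorithm | Number of rounds | Query complexity |
|---|---|---|---|
| $k=1$ | [6] | $O(\log n)$ | $O(\frac n{\epsilon^2}\log\frac1\delta)$ |
| | [4] | $\log_2^*(n)$ | $O(\frac n{\epsilon^2}\log\frac1\delta)$ |
| All $k$ | [1] | $2\log^*_{k/\delta}(n)$, expected | $O(\frac n{\epsilon^2}\log\frac k\delta)$, expected or with probability $1-\delta$ |
| | This paper | $\log^*_{k/\delta}(n/k)$, always | $\frac{75n}{\epsilon^2}\ln\lceil\frac k\delta\rceil$, always |

Table 1: Upper bounds for PAC subset selection.

### 1.3 Our Results

The main result contains Theorem 1 of [1].

**Theorem 1.** *An $\epsilon$-top-$k$ set can be found with probability at least $1-\delta$ by an algorithm that, on every run, uses at most $\log^*_{k/\delta}(n/k)$ rounds and at most $\frac{75n}{\epsilon^2}\ln\lceil\frac k\delta\rceil$ pulls.*

Changing one parameter gives the version with a round limit.

**Theorem 2.** *For each integer $R\ge1$, an $\epsilon$-top-$k$ set can be found with probability at least $1-\delta$ in at most $R$ rounds, using $O\big(\frac n{\epsilon^2}\log\frac k\delta\cdot \mathrm{ilog}^{(R)}_{k/\delta}(n)\big)$ pulls. In particular, $O\big(\frac n{\epsilon^2}(\log\frac k\delta+\mathrm{ilog}_e^{(R)}(n))\big)$ pulls suffice.*

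Theorem 2 of [1] is printed with a smaller bound, which cannot hold uniformly in $\delta$ (see Remark 2). Our last result recovers Theorem 3 of [1]. We write $2/\Delta_i$ for its $\Delta_i^{-1}$ so that the bounds remain meaningful for gaps near $1$.

**Theorem 3.** *Without knowledge of the gaps, an algorithm can with probability at least $1-\delta$ return the exact top $k$ arms, using $O\big(\sum_{i=1}^n\Delta_i^{-2}\log\frac{k\log(2/\Delta_i)}{\delta}\big)$ pulls and $O\big(\log^*_{k/\delta}(n)\cdot\log\frac2{\Delta_k}\big)$ rounds.*

## 2 PAC Subset Selection

One algorithm proves both Theorem 1 and Theorem 2.

### 2.1 Top-$k$ Tower Tournament

Besides $S$, $k$ and $\epsilon$, the tournament $k$-TT (Algorithm 1) takes an integer $b\ge\max\{4,k\}$, the base of the tower (1). Each $x_r$ is an integer. Since $4^x\ge4x$ for integers $x\ge 1$, we have
$$x_r\ge4^r\quad(r\ge0),\qquad x_r\ge b\quad(r\ge1). \tag{2}$$

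---
**Algorithm 1** Top-$k$ Tower Tournament ($k$-TT)

**Input:** $S,k,\epsilon,b$. Set $S_1\leftarrow S$.

For $r=1,2,\dots$:

1. If $|S_r|=k$, **return** $V\leftarrow S_r$.
2. Split $S_r$ arbitrarily into groups of $kx_r^3$ arms, the last of which may be smaller.
3. Set $\epsilon_r\leftarrow\epsilon/2^r$. Pull each arm $a\in S_r$ exactly $Q_r\leftarrow\lceil6\epsilon_r^{-2}\ln x_r\rceil$ times, and let $\hat\theta_a$ be the average of these pulls.
4. Let $S_{r+1}$ consist of the $k$ arms with the largest $\hat\theta$ in each group, breaking ties arbitrarily. A group with fewer than $k$ arms advances whole.

---

Each execution of Line 3 is one round. The tournament works because only the groups containing the $k$ best remaining arms need accurate comparisons. If one of those arms is eliminated, the $k$ arms that beat it are nearly as good, and all of them advance. Mistakes in the other groups do no harm, so the union bound does not involve $n$.

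### 2.2 Regret, Round Number and Query Complexity of $k$-TT

The following lemmas hold for every integer $b\ge\max\{4,k\}$. Their full proofs appear in Appendix B.

**Lemma 1.** *With probability at least $1-k/b$, both of the following hold:*

*(a) $V$ is an $\epsilon$-top-$k$ set;*

*(b) each of the $k$ best arms of $S$ either lies in $V$ or has mean less than $\mu_k(V)+\epsilon$.*

Part (b) is needed only in Section 3. The other two lemmas are deterministic.

**Lemma 2.** *$k$-TT uses at most $\log_b^*(n/k)$ rounds.*

**Lemma 3.** *$k$-TT makes at most $75\,n\epsilon^{-2}\ln b$ pulls.*

Taking $b=\lceil k/\delta\rceil$ in Lemmas 1–3 proves Theorem 1.

**Remark 1.** The restriction $\delta<1/4$ only ensures $b\ge4$. For any $\delta\in(0,1)$, the lemmas apply with $b=\max\{4,\lceil k/\delta\rceil\}$. The shorter proof also improves the constant: Lemma 4 of [1] gives $399\,n\epsilon^{-2}\log(4k/\delta)$ pulls with probability $1-\delta$.

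### 2.3 Selection with a Round Limit

To finish within $R$ rounds, we raise the base until the tower reaches $n$ in $R$ steps.

**Lemma 4.** *Let $B=k/\delta$, $y=\mathrm{ilog}_B^{(R)}(n)$ and $b=\lceil B^y\rceil$. Then $b\ge k/\delta$, $\log_b^*(n)\le R$, and*
$$\ln b\le2y\ln B\le2\max\{\ln B,\ \mathrm{ilog}_e^{(R)}(n)\}.$$

Lemmas 1–3 with this $b$ prove Theorem 2.

**Remark 2.** Theorem 2 of [1] has the sum $\mathrm{ilog}^{(R)}_{k/\delta}(n)+\log\frac k\delta$ where we have the product. The two agree up to constants if $k/\delta$ is bounded or $R\ge\log^*_{k/\delta}(n)$.

In general the sum is too small. With $k=R=1$ and $\delta=e^{-\sqrt{\ln n}}$, it would give $O(n\epsilon^{-2}\sqrt{\log n})$ pulls in one round. But finding the best arm in one round with probability $3/4$ takes $\Omega(n\Delta_1^{-2}\log n)$ pulls in the worst case, even when $\Delta_1$ is known ([3], as quoted in [1, Section 1.2]). Taking $\epsilon=\Delta_1/2$ gives a contradiction. The first round of Algorithm 2 in [1] itself spends the product.

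## 3 Exact Top-$k$ Arm Identification

Like [1], we follow the exponential-gap method [7, 8], in which a PAC routine locates the boundary of the top $k$ and arms far from it are removed. Jin et al. import the analysis of [8]; we give a direct one.

Algorithm 2 keeps a set $A$ of accepted arms and asks the tournament for one more arm than is still needed. This gives estimates of both $\theta_k$ and $\theta_{k+1}$. The algorithm stops as soon as the two estimates separate, however many arms remain.

---
**Algorithm 2** Exact Top-$k$ by Tournaments

**Input:** $S,k,\delta$. Set $A\leftarrow\varnothing$.

For phases $\ell=1,2,\dots$:

1. Set $\eta\leftarrow2^{-\ell}$, $b_\ell\leftarrow20\ell^2\lceil k/\delta\rceil$ and $m\leftarrow k+1-|A|$.
2. Let $V$ be the output of Algorithm 1 on $(S,m,\eta,b_\ell)$.
3. Pull each $a\in S$ another $\lceil\eta^{-2}\ln b_\ell\rceil$ times, and let $\hat\theta_a$ be the average of these pulls. Let $v\le u$ be the two smallest values of $\hat\theta$ on $V$, counted with multiplicity.
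4. If $u-v\ge3\eta$, remove from $V$ the arm with value $v$ and **return** $A\cup V$.
5. Move from $S$ to $A$ each $a\in V$ with $\hat\theta_a\ge u+3\eta$. Delete from $S$ each $a$ with $\hat\theta_a\le v-2\eta$.

---

Line 5 deletes no arm of $V$ and leaves at least two of them in $S$, so $2\le m\le|S|$ always holds.

Call an arm *accurate* in a phase if $|\hat\theta_a-\theta_a|<\eta$ in Line 3. Call the phase *good* if the call in Line 2 satisfies both conclusions of Lemma 1 and every arm of $V\cup(S\cap\{1,\dots,k+1\})$ is accurate.

**Lemma 5.** *Suppose phases $1,\dots,\ell$ take place and are good, and let $\eta=2^{-\ell}$. Any answer returned in phase $\ell$ is correct, and an answer is returned if $\Delta_k\ge6\eta$. If none is returned, every accurate arm $i\in S$ with $\Delta_i\ge8\eta$ leaves $S$.*

**Lemma 6.** *With probability at least $1-\delta$, all phases are good and the number of pulls is $O\big(\sum_i\Delta_i^{-2}\log\frac{k\log(2/\Delta_i)}\delta\big)$.*

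When all phases are good, Lemma 5 gives a correct answer within $\lceil\log_2(6/\Delta_k)\rceil$ phases. By Lemma 2, each phase takes at most $\log^*_{k/\delta}(n)+1$ rounds. Together with Lemma 6, this proves Theorem 3.

## 4 Related Work

**Instance-independent arm selection.** Median Elimination [6] attains the optimal number of pulls for $k=1$, and Kalyanakrishnan and Stone [9] extended it to subsets. Both use logarithmically many rounds. The matching $\Omega(\frac n{\epsilon^2}\log\frac k\delta)$ lower bound is from [10]. Hassidim, Kupfer and Singer [11] optimize the leading constant for $k=1$.

**Instance-dependent arm selection.** Exponential-gap elimination is due to Karnin, Koren and Somekh [7]. The query bound in Theorem 3 follows from the work of Chen, Li and Qiao [8], and its combination with iterated-logarithm round bounds is due to [1]. Accepting and rejecting items around a PAC estimate of the boundary also appears in [5].

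**Other settings with limited rounds.** Agarwal et al. [3] study the trade-off between rounds and pulls when $\Delta_k$ is known. Noisy knockout tournaments with more repetitions at later stages go back at least to Feige et al. [12]. Cohen-Addad, Mallmann-Trenn and Mathieu [13] use the base of $\log_b^*$ to trade rounds for noisy comparisons, as we do for pulls in Section 2.3.

## 5 Conclusion

A tournament with a fixed schedule proves the main theorem of [1], with half the rounds and with complexity bounds that hold on every run. It needs no random selection of arms, second test or estimated threshold. The same routine also serves for round-limited selection and exact identification.

## A Concentration Inequalities

**Hoeffding's inequality [14].** If $X$ is a sum of $N$ independent variables, each confined to an interval of length $w$, then for $s>0$,
$$\Pr[X-\mathbf EX\ge s]\le \exp\big(-2s^2/(Nw^2)\big).$$
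For the difference of the empirical means of two arms, each pulled $Q$ times, we have $N=2Q$ and $w=1/Q$. The bound is then $e^{-Qs^2}$.

**Markov's inequality** (used only for Theorem 3). If $Z\ge0$ and $s>0$, then $\Pr[Z\ge s]\le\mathbf EZ/s$.

## B Proofs of Lemmas in Section 2

**Proof of Lemma 1.** Condition on everything before the pulls of round $r$, which fixes $S_r$ and its groups. Call a pair $(a,c)$ an *upset* if $a$ is one of the $k$ best arms of $S_r$, $c$ is in the same group, and
$$\theta_c\le\theta_a-\epsilon_r\qquad\text{but}\qquad\hat\theta_c\ge\hat\theta_a .$$
There are at most $k\cdot kx_r^3$ candidate pairs. By Hoeffding's inequality, each is an upset with probability at most $e^{-Q_r\epsilon_r^2}\le x_r^{-6}$. By (2), the probability of an upset in any round is at most
$$\sum_{r\ge1}\frac{k^2}{x_r^3}\le\frac{k^2}{b^2}\sum_{r\ge1}4^{-r}\le\frac kb .$$

Suppose there is no upset. If one of the $k$ best arms of $S_r$, say $a$, is eliminated in round $r$, then $k$ arms of its group advance with empirical means at least $\hat\theta_a$. None of them forms an upset with $a$, so
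$$\mu_k(S_{r+1})>\theta_a-\epsilon_r. \tag{3}$$
Fix $i\le k$. Either the $i$ best arms of $S_r$ all advance, or (3) applies to one of them. In both cases,
$$\mu_i(S_{r+1})\ge\mu_i(S_r)-\epsilon_r. \tag{4}$$
Every finite sum $\epsilon_1+\dots+\epsilon_r$ is less than $\epsilon$, so summing (4) over the rounds gives (a). For (b), use (3) in the round where the arm is eliminated, and (4) with $i=k$ in the later rounds. $\square$

**Proof of Lemma 2.** Let $R=\log_b^*(n/k)$, so that $n\le kx_R$. If $R=0$, then $n=k$ and no round is needed. Otherwise round $R$, if it is reached, has a single group and leaves exactly $k$ arms. $\square$

**Proof of Lemma 3.** If round $r\ge2$ takes place, then round $r-1$ had more than one group, so $n>kx_{r-1}^3$. Hence
$$|S_r|\le k\Big\lceil\frac n{kx_{r-1}^3}\Big\rceil\le\frac{2n}{x_{r-1}^3}.$$
The bound $|S_r|\le 2n/x_{r-1}^3$ also holds for $r=1$. Since $\ln x_r=x_{r-1}\ln b\ge1$, we have $Q_r\le7\cdot4^r\epsilon^{-2}x_{r-1}\ln b$. By (2),
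$$\sum_r|S_r|\,Q_r\le\frac{14\,n\ln b}{\epsilon^2}\sum_{r\ge1}\frac{4^r}{x_{r-1}^2}\le\frac{14\,n\ln b}{\epsilon^2}\sum_{r\ge1}\frac{16}{4^{r}}<\frac{75\,n\ln b}{\epsilon^2}.\qquad\square$$

This completes the proof of Theorem 1.

**Proof of Lemma 4.** Put $y_j=\mathrm{ilog}_B^{(j)}(n)$, so that $B^{y_j}\ge y_{j-1}$ and $y=y_R\ge1$. Then $b\ge B$ and $x_1=b\ge y_{R-1}$. Since $x_{r+1}\ge B^{x_r}$, induction gives $x_r\ge y_{R-r}$ for $1\le r\le R$. Thus $x_R\ge n$.

Finally, $b\le B^{2y}$ and $y\ln B=\max\{\ln B,\ln y_{R-1}\}$. Because $B>e$, we have $y_{R-1}\le\mathrm{ilog}_e^{(R-1)}(n)$, which gives the last inequality. $\square$

## C Proofs of Lemmas in Section 3

**Proof of Lemma 5.** We prove the lemma by induction on $\ell$, together with the following invariant at the start of each phase:
$$A\subseteq\{1,\dots,k-1\},\qquad\{1,\dots,k+1\}\setminus A\subseteq S. \tag{5}$$
It holds initially. As $A$ and $S$ are disjoint, it implies $\mu_{m-1}(S)=\theta_k$ and $\mu_m(S)=\theta_{k+1}$.

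Changing each entry of a list by less than $\eta$ changes each order statistic by less than $\eta$. So Lemma 1(a) and the accuracy of the arms in $V$ give
$$\theta_k-2\eta<u<\theta_k+\eta,\qquad\theta_{k+1}-2\eta<v<\theta_{k+1}+\eta. \tag{6}$$

If the phase returns, the $m-1$ arms kept from $V$ have means above $u-\eta\ge v+2\eta>\theta_{k+1}$. Together with $A$, they are the top $k$ arms. If $\Delta_k\ge6\eta$, then (6) gives $u-v>\Delta_k-3\eta\ge3\eta$, so the phase does return.

If it does not return, then $u<v+3\eta$. By (6), the thresholds in Line 5 satisfy
$$\theta_k+\eta<u+3\eta<\theta_{k+1}+7\eta,\qquad\theta_k-7\eta<v-2\eta<\theta_{k+1}-\eta .$$
Accepted arms are accurate, so their means exceed $\theta_k$. The arms of $S\cap\{1,\dots,k+1\}$ are accurate, so none is deleted. Hence (5) persists.

Now let $i\in S$ be accurate with $\Delta_i\ge8\eta$.

- If $i>k$, then $\hat\theta_i<\theta_k-7\eta$, so $i$ is deleted.
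- If $i\le k$, then $\theta_i>\theta_{k+1}+\eta\ge\mu_m(V)+\eta$, so $i\in V$ by Lemma 1(b). Also $\hat\theta_i>\theta_{k+1}+7\eta$, so $i$ is accepted. $\square$

**Proof of Lemma 6.** Given the past, an arm is inaccurate in phase $\ell$ with probability at most $2b_\ell^{-2}\le1/b_\ell$, by Hoeffding's inequality. With Lemma 1, the phase fails to be good with probability at most $3(k+1)/b_\ell\le0.3\,\delta/\ell^2$. These probabilities sum to less than $\delta/2$.

By Lemma 3, phase $\ell$ costs at most $c_\ell|S|$ pulls, where $c_\ell=77\cdot4^\ell\ln b_\ell$. Charge $c_\ell$ to each arm in $S$. Since $b_\ell\le b_{\ell+1}\le b_\ell^2$, we have $4\le c_{\ell+1}/c_\ell\le8$. Put
$$\ell_i=\lceil\log_2(8/\Delta_i)\rceil,\qquad H=\sum_ic_{\ell_i}=O\Big(\sum_i\Delta_i^{-2}\log\frac{k\log(2/\Delta_i)}\delta\Big).$$
Arm $i$ is charged at most $\frac43c_{\ell_i}$ in phases $1,\dots,\ell_i$.

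For $j\ge1$, let $E_{i,j}$ be the event that phase $\ell_i+j$ takes place with $i\in S$ and all earlier phases are good. By Lemma 5, this requires $i$ to be sampled and inaccurate in each of the phases $\ell_i,\dots,\ell_i+j-1$. Hence $\Pr[E_{i,j}]\le(\delta/20)^j$. The variable $Z=\sum_{i}\sum_{j\ge1}c_{\ell_i+j}\mathbf 1[E_{i,j}]$ therefore satisfies
$$\mathbf EZ\le H\sum_{j\ge1}(8\delta/20)^j\le\delta H .$$
By Markov's inequality, $\Pr[Z\ge2H]\le\delta/2$. So with probability at least $1-\delta$, all phases are good and the number of pulls is at most $\frac43H+Z<4H$. $\square$
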